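# Optimal Exploration Length for AI-Assisted Decisions under Correlated Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** An AI that chooses which tests a human sees also determines what the human learns. For correlated features, Guan, Raman, and Fang (2026) proved that an optimal policy explores and then commits to one set of tests. They left open a tight characterization of the transition time $T_d$. We prove matching upper and lower bounds as the discount factor $\delta$ tends to one. Suppose there are $n$ features, $k$ tests per round, squared loss, and coefficient errors that shrink by a factor $\alpha$ per exposure. For almost every Gaussian instance and most $\delta$, the transition time has order $L=\frac12\log_\alpha\frac1{1-\delta}$, and its worst case is $(n-k+1)L+O(1)$. A covering linear program predicts how often each set of tests is explored, up to an additive constant. We also bound exploration for general losses and learning curves, and we solve the two-feature problem with geometric learning exactly. Under power-law learning, we show that commitment can come polynomially later than the effective horizon $1/(1-\delta)$.

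## 1 Introduction

When an AI recommends diagnostic tests, each recommendation affects both today's diagnosis and the doctor's ability to interpret later results. An inferior test can therefore be worth recommending for a while. Patients bear the cost of these recommendations, so it matters how many are needed and when they stop.

Noti et al. (2025) introduced a model of this tradeoff and showed that a fixed set of tests is optimal for independent features. Guan et al. (2026) showed that correlation can make every fixed set arbitrarily bad. Their main theorem (Theorem 4.2) states that, absent ties, an optimal policy is constant after some finite time $T_d$. Its proof starts after the last appearance of every feature that is shown finitely often, and it does not estimate when that happens. They explicitly leave open a tight characterization of $T_d$ with matching lower bounds.

We obtain such bounds by splitting $T_d$ into two parts. The first is the number $N$ of *exploratory* rounds, which use tests that would be suboptimal for a fully trained human. The second is the number $W$ of *waiting* rounds, which use the final set of tests although more exploration is still to come. The learning curve controls $N$. The waiting time $W$ also depends on how close the AI is to indifference about its last lesson.

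For example, suppose a doctor can order one of five correlated tests, and each use halves the error in that test's coefficient. Quadrupling the horizon adds about one lesson on each of the four inferior tests and typically postpones commitment by about five rounds. The strength of the correlations does not affect this rate.

Our contributions are:

1. An exact optimal policy and a formula for $T_d$ with two features and geometric learning, for every discount factor (Proposition 2.2).
2. Explicit bounds on $N$ and $T_d$ for every learning curve, with a matching lower bound on $N$ for convex curves that decay at least polynomially (Theorem 3.1).
3. Our main result: the composition of the exploration phase and tight bounds on $T_d$ under geometric learning, for all $n$ and $k$ (Theorem 4.3 and Corollary 4.4).
4. The exact order of $T_d$ for a family of power-law learners (Theorem 5.1).

## 2 Model and Problem Setup

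### 2.1 Model

We use the model of Guan et al. (2026). Features $x\in\mathbb R^n$ have mean zero and covariance $\Sigma\succ0$. The label is $y=a^\top x+\xi$, with independent mean-zero noise $\xi$. In round $t=0,1,\dots$ the AI shows a set $S_t\subseteq[n]$ of at most $k$ tests, where $1\le k<n$. A human with coefficients $\hat a$ predicts $\hat a^\top\mathbb E[x\mid x_{S_t}]$ and incurs a finite expected loss $\mathcal L(S_t,\hat a)$.

Let $e=a-\hat a^{(0)}$ be the initial error. After test $i$ has been shown $m_i$ times, its error is $e_i\psi(m_i)$, where $\psi=\sqrt\phi$. The learning curve $\phi$ is nonincreasing, starts at $\phi(0)=1$, and tends to zero. A policy is a sequence $(S_t)$, and the objective is $\sum_t\delta^t\mathcal L(S_t,\hat a^{(t)})$ with $\delta\in(0,1)$. We write $\epsilon=1-\delta$.

For $z\in[0,1]^n$, with $\circ$ denoting the coordinatewise product, define
$$\Delta_S=\mathcal L(S,a)-\min_{|S'|\le k}\mathcal L(S',a),\qquad q_S(z)=\mathcal L(S,a-e\circ z)-\mathcal L(S,a).$$
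Up to an additive constant, showing $S$ at the count vector $m$ costs
$$g(m,S)=\Delta_S+q_S(\psi(m)).$$

**Assumption 2.1.** There are $r\ge1$ and $K>0$ such that, for every feasible $S$, we have $q_S\ge0$ and $q_S^{1/r}$ is $K$-Lipschitz in the sup norm.

The case $r=1$ adds one requirement to the Lipschitz assumption of Guan et al.: wrong coefficients do not outperform the true ones. It covers Huber loss with Gaussian features and noise, since the fully trained residual is then symmetric and independent of $x_S$.

Squared loss satisfies the assumption with $r=2$ for every feature distribution. Orthogonality gives the identity below, so $\sqrt{q_S}$ is a seminorm, and Cauchy–Schwarz gives the inequality:
$$q_S(z)=\mathbb E\Big[\big((e\circ z)^\top\mathbb E[x\mid x_S]\big)^2\Big]\ \ge\ \frac1{\Sigma_{ii}}\Big(\sum_j\Sigma_{ij}e_jz_j\Big)^2\qquad(i\in S).\tag{1}$$

We assume some $\Delta_S$ is positive and let $\Delta$ be the smallest positive one. A round is *exploratory* if $\Delta_{S_t}>0$, and $N$ counts these rounds. The transition time $T_d$ is the first time from which $S_t$ is constant. If $S^\star$ is the only set with $\Delta_S=0$ and $N<\infty$, then $T_d=N+W$, where $W$ counts the showings of $S^\star$ before $T_d$.

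Constants $c,C>0$, asymptotic notation, and the phrase "$\delta$ near one" may depend on the instance. They never depend on $\delta$, on the choice of optimal policy, or on the parameter $\eta$ below. A statement holds *outside an $\eta$-fraction of discount factors* if, for all small $\epsilon_0$ and all $\eta\in(0,1)$, it holds for every $\epsilon\in[\epsilon_0,2\epsilon_0]$ outside a set of measure at most $\eta\epsilon_0$.

### 2.2 Warm Up: An Exact Solution with Two Features

Let $n=2$ and $k=1$, with squared loss and standard Gaussian features of correlation $\rho$. As in the warm-up of Guan et al., exactly one test is shown per round. (For $\delta$ near one this is no restriction, by Lemma A.1.) Assume $|a_1|>|a_2|$ and $e_1e_2\ne0$. Then $\Delta=(1-\rho^2)(a_1^2-a_2^2)$. Write $u_i=e_1\psi(i)$ and $v_j=e_2\psi(j)$.

**Proposition 2.2 (Exact transition time with two features).** *Let $\phi(m)=\alpha^{-2m}$ with $\alpha>1$, let $\delta\in(0,1)$, and set $\Gamma=\rho^2(1-\delta/\alpha^2)-\epsilon$. If $\Gamma\le0$, a stationary policy is optimal.*

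*If $\Gamma>0$, let $\theta=\epsilon\Delta/\Gamma$. A policy is optimal exactly when, at each count vector $(i,j)$ it visits, it shows test 2 if $v_j^2-u_i^2>\theta$ and test 1 if $v_j^2-u_i^2<\theta$. Every optimal policy has*
$$N=\Big\lceil\log_\alpha\frac{|e_2|}{\sqrt\theta}\Big\rceil_+.$$
*If $N\ge1$, the smallest transition time of an optimal policy is*
$$T_d=N+\Big\lceil\log_\alpha\frac{|e_1|}{\sqrt{v_{N-1}^2-\theta}}\Big\rceil_+.$$

The proof is in Appendix A.1. The condition $\Gamma>0$ is the correlation threshold that Guan et al. found in the symmetric case. Since $\theta$ decreases in $|\rho|$, stronger correlation never decreases $N$ above this threshold.

The transition time is less regular: it diverges whenever $\theta$ increases to one of the values $v_j^2$. This happens at a sequence of discount factors tending to one. Within a small relative distance $\eta$ below such a critical value of $\epsilon$, the formula gives
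$$T_d\ge\log_\alpha(1/\epsilon)+\tfrac12\log_\alpha(1/\eta)-C.$$
So no locally bounded function of $\delta$ bounds $T_d$. The exceptional sets in our upper bounds are therefore necessary, as is a term of order $\log(1/\eta)$.

## 3 The Learning Curve Determines How Much to Explore

The natural scale is the number of lessons at which the cost of teaching matches the discounted cost of the remaining error:
$$M=\min\{j\ge1:\psi(j)^r\le\epsilon j\}.$$
Minimality and $\psi\to0$ imply that $\epsilon M\to0$ as $\epsilon\to0$. Define
$$B=n\big(\max_S\Delta_S+K^r\big)+K^r,\qquad c_0=\frac{\Delta}{2rKB^{1-1/r}},\qquad d(j)=\sup_{i\ge j}\big(\psi(i)-\psi(i+1)\big).$$
Let $M'(\epsilon)$ be the least $j$ with $d(j)\le c_0\epsilon^{1/r}M^{1/r-1}$. Both $M$ and $M'$ are nonincreasing in $\epsilon$.

**Theorem 3.1 (Explicit explore-then-commit).** *Suppose Assumption 2.1 holds and $\epsilon BM\le\Delta/4$. Every optimal policy satisfies the following.*

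*(a) $N\le nM'$. If $\psi$ is convex, then $N\le n(1+1/c_0)M$.*

*For (b) and (c), suppose also that $S^\star$ is unique.*

*(b) Suppose there is an integer $\Lambda\ge2$ with $\psi(\Lambda j)\le\psi(j)/2$ for all $j\ge1$. Suppose also that errors outside $S^\star$ do not cancel:*
$$q_{S^\star}(\psi(m))^{1/r}\ge c\,\psi\big(\max_{j\notin S^\star}m_j\big)\quad\text{whenever }m_i=\infty\text{ for all }i\in S^\star.\tag{2}$$
*Then $T_d\ge N=\Omega(M)$ for $\delta$ near one.*

*(c) Outside an $\eta$-fraction of discount factors, $T_d\le N+s$ for any integer $s\ge0$ with*
$$\psi(s)\le\frac{\Delta\,\eta\,\epsilon_0^2}{32\,rK^r\,(nM'(\epsilon_0)+1)^n}.$$

By (1), condition (2) holds for squared loss if, for some $i\in S^\star$, the numbers $\Sigma_{ij}e_j$ with $j\notin S^\star$ share a weak sign and are not all zero. One example is a human who underestimates the coefficients of positively correlated features.

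Under (2), the curves $\phi(m)=\alpha^{-2m^b}$ with $0<b\le1$ give $T_d=\Theta(\log^{1/b}(1/\epsilon))$ outside any fixed fraction of discount factors. The power law $\phi(m)=(m+1)^{-b}$ with squared loss gives $N=\Theta(\epsilon^{-1/(b+1)})$.

An exploratory round can be optimal only if it lowers the optimal future loss by nearly $\Delta$, which familiar tests cannot do. This bounds $N$ (Appendix A.2). A long wait followed by further exploration forces a near-tie between exploring and committing, and each such tie occupies a short interval of discount factors. This bounds $W$ (Appendix A.3).

## 4 A Covering Program Governs the Transition Time

In this section the loss is squared and $\phi(m)=\alpha^{-2m}$. Put
$$\lambda=1/\alpha,\qquad L=\tfrac12\log_\alpha(1/\epsilon),\qquad\text{so that }\lambda^{2L}=\epsilon.$$
Every test outside $S^\star$ needs about $L$ exposures, and a round with $S$ supplies them at price $\Delta_S$. This suggests a linear program with one variable for each nonempty feasible $S\ne S^\star$:
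$$\mathrm{OPT}=\min\Big\{\sum_S\Delta_Sp_S:\ p\ge0,\ \ \sum_{S\ni j}p_S\ge1\ \text{ for all }j\notin S^\star\Big\}.\tag{3}$$

**Definition 4.1.** An instance is *generic* if:

- $S^\star$ is unique and (3) has a unique solution $p^\star$;
- $\sum_j\Sigma_{ij}e_jz_j\ne0$ for every $i$ and every nonzero $z\in\{0,1,\lambda,\lambda^2,\dots\}^n$.

**Lemma 4.2.** *For Gaussian features, Lebesgue-almost every $(\Sigma,a,\hat a^{(0)})$ is generic.*

For a generic instance, define
$$\kappa=\sum_Sp^\star_S,\qquad\omega=\max_{i\in S^\star}\ \min_{j\notin S^\star}\sum_{S:\,j\in S,\ i\notin S}p^\star_S.$$

**Theorem 4.3 (Length and composition of the exploration phase).** *Fix a generic instance. For $\delta$ near one, every optimal policy commits to $S^\star$ and satisfies the following.*

*(a) Each nonempty $S\ne S^\star$ is shown $p_S^\star L+O(1)$ times, and $N=\kappa L+O(1)$.*

*(b) Outside an $\eta$-fraction of discount factors,*
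$$T_d\le\kappa L+\min\{L,\ \omega L+2\log_\alpha L\}+\log_\alpha(1/\eta)+O(1).$$

*(c) $T_d\ge\kappa L-O(1)$. If $\omega=1$, then $T_d\ge(\kappa+1)L-O(1)$.*

**Corollary 4.4 (Matching bounds).** *For generic instances, $1\le\kappa\le n-k$ and $0\le\omega\le1$. Fix $\eta$. Outside an $\eta$-fraction of discount factors:*

*(a) $T_d=\Theta(L)$, and $T_d\le(n-k+1)L+O(1)$.*

*(b) If $p^\star$ is integral, then $T_d=(\kappa+\omega)L+O(\log L)$.*

*(c) $T_d=(n-k+1)L+O(1)$ if $k=1$ or $k=n-1$. The same holds for every $k$ if the features are Gaussian, the $|a_i|$ are distinct and nonzero, and $\Sigma$ is close enough to the identity.*

The constant $n-k+1$ is thus the best possible for every $n$ and $k$. Part (a) of the theorem compares an optimal policy with a cyclic schedule built from $p^\star$. For part (c), we show that a policy that finishes exploring too early gains by postponing one late exploratory round. Full proofs are in Appendices A.4 and A.5.

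## 5 Slow Learning Can Delay Commitment Beyond the Horizon

Under geometric learning, waiting is typically no longer than exploring. This can fail badly for power laws.

**Theorem 5.1 (Transition time under power-law learning).** *In the two-feature setting, let $\phi(m)=(m+1)^{-b}$ with $0<b<1$, and suppose $\rho e_1e_2<0$. Put $\sigma=\frac{b+2}{b(b+1)}>1$. For $\delta$ near one, every optimal policy has*
$$N=\Theta(\epsilon^{-1/(b+1)})\qquad\text{and}\qquad T_d\ge c\,\epsilon^{-\sigma}.$$
*Outside an $\eta$-fraction of discount factors, $T_d\le C\eta^{-2/b}\epsilon^{-\sigma}$.*

For the curve $b=3/4$ used in the experiments of Guan et al., $N$ has order $\epsilon^{-4/7}$ while $T_d$ has order $\epsilon^{-44/21}$. The two errors offset each other when test 1 is shown, so the last lessons on test 2 pay off only once the error on test 1 is tiny. The proof is in Appendix A.6.

## 6 Related Works

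**Human-AI Collaboration.** The learning model is due to Noti et al. (2025). The closest work is Guan et al. (2026), who added correlated features, proved eventual stationarity, solved the symmetric two-feature case, and used analyticity to rule out ties. Lemma 4.2 reuses that last idea. Guo and Spiess (2026) study which features an algorithm should highlight to a human with limited bandwidth.

**Exploration and Linear Programs.** Linear programs describe optimal logarithmic exploration in statistical control (Graves and Lai, 1997). They take a covering form in bandits with side observations (Buccapatnam et al., 2018), and program (3) is modeled on these. In our setting the AI knows the instance, so the constraints come from the human's remaining error rather than from statistical identification.

**Turnpikes and Indices.** Liang et al. (2018) show that optimal sampling from correlated Gaussian sources is eventually myopic. Turnpike theorems for finite Markov decision processes (Shapiro, 1968; Lewis and Paul, 2019) concern a different transition time, whose dependence on the discount factor is also delicate. The ratio in Lemma A.3 adapts the index of Gittins (1979). Appendix A.1 uses a lattice version of the Green's theorem method of Miele (1962).

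## 7 Discussion

**Exact Planning.** Run the dynamic program of Guan et al. up to the horizon given by Theorem 3.1(c), using the cost of showing $S^\star$ forever as the terminal cost. Outside the exceptional set, the result is exactly optimal for the infinite horizon. Under geometric learning this horizon is $O(\log(1/(\eta\epsilon)))$. Their truncation guarantee uses a horizon of order $\epsilon^{-1}\log(1/\epsilon)$ and is approximate.

**The Role of Correlation.** Correlation creates the need to explore. For a patient AI, however, its strength affects $N$ at leading order only through the solution of (3). When $k=1$ it does not affect the leading term of $N$ or $T_d$.

**Limitations.** Except for Proposition 2.2, our results require $\delta$ near one, and they assume $q_S\ge0$. The qualitative theorem of Guan et al. needs neither condition. When $0<\omega<1$, we determine $N$ up to a constant but place $T_d/L$ only in $[\kappa,\kappa+\omega]$ asymptotically. For power laws outside Theorem 5.1, our bounds on $T_d$ are polynomial but do not match.

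## A Proofs

Counts may be infinite, with $\psi(\infty)=d(\infty)=0$ and $\min\emptyset=\infty$. Let $V(m)$ be the least discounted sum of costs $g$ from state $m$, and let
$$Q(m,S)=g(m,S)+\delta V(m+\mathbf 1_S).$$
Costs are bounded and there are finitely many actions. Hence optimal policies exist, $V=\min_SQ$, and an optimal policy picks a minimizer of $Q$ in every round. We call such a set *optimal at $m$*.

### A.1 Two Features

At state $(i,j)$, test 1 costs $(u_i+\rho v_j)^2$ and test 2 costs $\Delta+(v_j+\rho u_i)^2$. Let $D(i,j)$ be the discounted cost of showing 1 then 2, minus that of showing 2 then 1. Expanding the squares gives, for any learning curve,
$$D(i,j)=F_j(v)-F_i(u)+2\delta\rho\,(v_ju_{i+1}-u_iv_{j+1})-\epsilon\Delta,\tag{4}$$
where $F_j(v)=\delta\rho^2(v_j^2-v_{j+1}^2)-\epsilon(1-\rho^2)v_j^2$.

For a policy $\pi$, let $\Omega$ contain $(i,j)$ when showing number $j+1$ of test 2 precedes showing number $i+1$ of test 1. A showing that never occurs has time $\infty$. The set $\Omega$ is closed under increasing $i$ and decreasing $j$. The discounted cost of $\pi$ is
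$$J(\pi)=J(\text{always }1)-\sum_{(i,j)\in\Omega}\delta^{i+j}D(i,j).\tag{5}$$
Indeed, changing "2 then 1" to "1 then 2" at $(i,j)$ removes that pair from $\Omega$ and adds $\delta^{i+j}D(i,j)$ to the cost. If test 2 is shown finitely often, push these showings to infinity by such swaps, starting with the last. The general case follows by truncation, since $D$ is bounded.

**Proof of Proposition 2.2.** For geometric learning the cross term in (4) vanishes, so $D(i,j)=\Gamma(v_j^2-u_i^2)-\epsilon\Delta$.

Suppose $\Gamma\le0$. Harris's inequality (1960) states that two bounded, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance. Give $(i,j)$ the product law $\epsilon^2\delta^{i+j}$. Both $\mathbf 1_\Omega$ and $-D$ are nondecreasing in $(i,-j)$, so
$$\mathbb E[\mathbf 1_\Omega D]\le\Pr(\Omega)\,\mathbb E[D]\le\max\{0,\mathbb E[D]\}.$$
One of the two stationary policies attains the right side.

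Suppose $\Gamma>0$. Then $D$ increases in $i$ and decreases in $j$. Consider a policy obeying the stated rule. If $(i,j)\in\Omega$, it shows test 2 at some $(i',j)$ with $i'\le i$, so $D(i,j)\ge D(i',j)\ge0$. Otherwise it shows test 1 at some $(i,j')$ with $j'\le j$, so $D(i,j)\le0$. Thus
$$\{D>0\}\subseteq\Omega\subseteq\{D\ge0\},$$
which minimizes (5). Every optimal policy must then satisfy these inclusions, and hence the rule.

Showing number $j+1$ of test 2 therefore occurs exactly when $v_j^2>\theta$, which gives $N$. The last showing occurs at state $(i,N-1)$, and the least possible $i$ is the least one with $u_i^2\le v_{N-1}^2-\theta$. Finally, $T_d=N+i$. ∎

### A.2 The Number of Exploratory Rounds

**Lemma A.1.** *We have $V(m)\le BM$ for all $m$. If $\epsilon BM\le\Delta/4$ and a set $S$ with $\Delta_S>0$ is optimal at $m$, then*
$$\tfrac34\Delta\le rK\,V(m)^{1-1/r}\,\epsilon^{-1/r}\,d\big(\min_{i\in S}m_i\big).$$
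*In particular, $S\ne\emptyset$.*

**Proof.** Since $q_S(0)=0$, we have $q_S(z)\le K^r\|z\|_\infty^r$. Show each test $M$ times and then repeat a set with $\Delta_S=0$. This costs at most
$$nM\big(\max_S\Delta_S+K^r\big)+K^r\psi(M)^r/\epsilon\le BM.$$

Now let $m'=m+\mathbf 1_S$. Optimality gives
$$V(m)-V(m')=g(m,S)-\epsilon V(m')\ge\tfrac34\Delta.$$
Run an optimal sequence for $m'$ from both $m$ and $m'$. In each round the two vectors $\psi(\cdot)$ differ by at most $\bar d=d(\min_{i\in S}m_i)$. Each function $(\Delta_{S'}+q_{S'})^{1/r}$ is $K$-Lipschitz, so Minkowski's inequality gives
$$V(m)^{1/r}\le V(m')^{1/r}+K\epsilon^{-1/r}\bar d.$$
The claim follows from $X^r-Y^r\le rX^{r-1}(X-Y)$ for $X\ge Y\ge0$. ∎

**Proof of Theorem 3.1(a).** If every test in an exploratory round had count at least $M'$, the right side in Lemma A.1 would be at most $\Delta/2$. So each exploratory round increases a count that is below $M'$, which can happen at most $nM'$ times.

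If $\psi$ is convex, then $d(j)\le\psi(M)/(j-M+1)$ for $j\ge M$. Since $\psi(M)\le(\epsilon M)^{1/r}$, we get $M'\le M+\lfloor M/c_0\rfloor$. ∎

**Proof of Theorem 3.1(b).** We may assume $N\le M$. For $\delta$ near one, $T=\lceil1/\epsilon\rceil$ satisfies $T\ge2M$ and $\delta^T\ge1/8$. From time $T$ on, counts in $S^\star$ are at least $M$ and all other counts are at most $N$. By (2), each such round costs at least
$$\gamma=\min\{\Delta,\ (c\psi(N)-K\psi(M))_+^r\}.$$
Hence $\gamma\le8\epsilon V(0)\le8\epsilon BM$, which tends to zero. It follows that $\psi(N)\le C(\epsilon M)^{1/r}$, and in particular $N\ge1$.

If $\Lambda^jN\le M-1$, then minimality of $M$ gives
$$\psi(N)\ge2^j\psi(M-1)>2^j(\epsilon M/2)^{1/r}.$$
This is impossible for a large enough constant $j$. Thus $N\ge\max\{1,(M-1)/\Lambda^j\}$. ∎

### A.3 The Number of Waiting Rounds

Assume $S^\star$ is unique and $\epsilon BM\le\Delta/4$. For a state $m$, let $\tilde m$ be the state obtained by setting the counts in $S^\star$ to $\infty$. Showing $S^\star$ leaves $\tilde m$ unchanged. Define
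$$\tilde g=g(\tilde m,S^\star),\qquad H_{\tilde m}(\epsilon)=\min_{S\ne S^\star}Q(\tilde m,S)-\tilde g/\epsilon.$$
Let $\beta(m)$ be the maximum of $|Q(m',S)-Q(\tilde m,S)|$ over all feasible $S$ and $m'\in\{m,m+\mathbf 1_{S^\star}\}$.

**Lemma A.2 (Waiting forces a near-tie).** *If $S^\star$ is optimal at $m$, then $\tilde g\le\epsilon V(\tilde m)+2\beta(m)$. If, in addition, another set is optimal at $m+\mathbf 1_{S^\star}$ and $2\beta(m)/\epsilon\le\zeta\le\Delta/4$, then $|H_{\tilde m}(\epsilon)|\le\zeta$ and $\tilde g\le\Delta/2$.*

**Proof.** Any set $S$ that is optimal at $m$ or at $m+\mathbf 1_{S^\star}$ satisfies $Q(\tilde m,S)\le V(\tilde m)+2\beta$. Since $Q(\tilde m,S^\star)=\tilde g+\delta V(\tilde m)$, the first claim follows. It implies $\tilde g\le\Delta/4+\zeta$ and
$$H_{\tilde m}\ge V(\tilde m)-\tilde g/\epsilon\ge-2\beta/\epsilon.$$
Applying the same observation to the other set, and using $V(\tilde m)\le\tilde g/\epsilon$, gives $H_{\tilde m}\le2\beta$. ∎

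**Lemma A.3 (Near-ties are rare).** *Fix $\tilde m$ with $\tilde g\le\Delta/2$, and let $0\le\zeta\le\Delta/4$. The values $\epsilon\in[\epsilon_0,2\epsilon_0]$ with $|H_{\tilde m}(\epsilon)|\le\zeta$ lie in an interval of length $16\zeta\epsilon_0/\Delta$.*

**Proof.** Showing $S^\star$ fixes every state reachable from $\tilde m$. Once it is optimal, it may therefore be repeated forever. A sequence that never shows $S^\star$ can be approximated in cost by switching to $S^\star$ late. So in computing $H_{\tilde m}$ it suffices to take the infimum over finite nonempty words $w$ of sets other than $S^\star$, followed by $S^\star$ forever.

Let such a word have round costs $g_0,\dots,g_{\ell-1}$, and let $g_w$ be the cost of each later round. None of these depend on $\delta$. Then $H_{\tilde m}=\inf_w(A_w-P_w)$, where
$$A_w=\sum_{t<\ell}\delta^t(g_t-\tilde g),\qquad P_w=\delta^\ell(\tilde g-g_w)/\epsilon.$$
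Each $g_t-\tilde g$ is at least $\Delta/2$, so $A_w\ge\Delta/2$.

Put $I(\epsilon)=\sup_w(P_w)_+/A_w$. If $I\le1$, then $H_{\tilde m}\ge\frac\Delta2(1-I)$. If $I>1$, then $H_{\tilde m}\le-\frac\Delta2(I-1)$. So $|H_{\tilde m}|\le\zeta$ implies $|I-1|\le\tau$, where $\tau=2\zeta/\Delta\le\frac12$. Moreover,
$$\epsilon I(\epsilon)=\sup_w\frac{(\tilde g-g_w)_+}{\sum_{t<\ell}\delta^{t-\ell}(g_t-\tilde g)}$$
is nonincreasing in $\epsilon$. Two near-ties $\epsilon_1<\epsilon_2$ thus satisfy $\epsilon_2(1-\tau)\le\epsilon_1(1+\tau)$. Hence $\epsilon_2-\epsilon_1\le4\tau\epsilon_1\le16\zeta\epsilon_0/\Delta$. ∎

**Proof of Theorem 3.1(c).** Suppose $W>s$, and let $m$ be the state at the last waiting round. Its counts in $S^\star$ are at least $s$, and the next round is exploratory. Each $q_S$ is $rK^r$-Lipschitz, so $\beta(m)\le rK^r\psi(s)/\epsilon$.

Put $\bar N=nM'(\epsilon_0)$. Lemma A.2 applies with $\zeta=\Delta\eta/(16(\bar N+1)^n)$. By part (a), there are at most $(\bar N+1)^n$ candidates for $\tilde m$ over the whole window. By Lemma A.3, their near-ties have total measure at most $\eta\epsilon_0$. ∎

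### A.4 Generic Instances

**Proof of Lemma 4.2.** Use the coordinates $(\Sigma,w,e)$ with $w=\Sigma a$. Almost every $\Sigma$ has no zero entry. For such $\Sigma$, the second condition of Definition 4.1 excludes countably many hyperplanes of vectors $e$.

For Gaussian features, $\mathcal L(S,a)=\operatorname{Var}(y)-f_S$, where $f_S=w_S^\top\Sigma_{SS}^{-1}w_S$. We claim that the analytic functions $f_S$ with $S\ne\emptyset$ are linearly independent. Given a nontrivial linear combination, take an inclusion-maximal $S$ with a nonzero coefficient. Let $w$ be a unit vector with support $S$, and let $\Sigma=I-(1-\tau)ww^\top$. Then
$$f_T=\frac{\|w_T\|^2}{1-(1-\tau)\|w_T\|^2}.$$
As $\tau\downarrow0$, this diverges exactly when $T\supseteq S$. So the combination is not identically zero.

A tie for $S^\star$ is a nontrivial linear relation among the $f_S$. So is a tie between two vertices of (3), because $\Delta_S=f_{S^\star}-f_S$ and the vertices depend only on $S^\star$. There are finitely many such relations, and the zero set of a nonzero analytic function on a connected open set is null. ∎

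### A.5 Geometric Learning

Fix a generic instance and let $\delta$ be near one. Adding a test cannot increase $\mathcal L(S,a)$, so uniqueness gives $|S^\star|=k$. Write
$$\underline m=\min_im_i,\qquad\mu(m)=\min_{i\in S^\star}m_i,\qquad h(m)=(L-\underline m)_+.$$

**Lemma A.4.** *The following hold at every state $m$.*

1. *For $S\ne\emptyset$, $c\lambda^{2\underline m}\le q_S(\psi(m))\le C\lambda^{2\underline m}$.*
2. *$V(m)\le\mathrm{OPT}\cdot h(m)+C$.*
3. *$\beta(m)\le C(1+h(m))\lambda^{\underline m+\mu(m)}$.*
4. *Suppose an optimal policy shows $S^\star$ at $m$, and $\mu(m)\ge\min\{L,\ \underline m+2\log_\alpha L\}$. Then $\underline m\ge L-C$, and at most $C$ exploratory rounds remain.*

**Proof.** *Part 1.* We may assume $\underline m<\infty$. The vector $\psi(m)/\lambda^{\underline m}$ lies in the compact set of $z\in\{0,1,\lambda,\dots\}^n$ with $\max_iz_i=1$. By (1) and genericity, the quadratic form $q_S$ is positive on this set.

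*Part 2.* The vertex $p^\star$ is rational, so choose an integer $\ell\ge1$ with $\ell p^\star$ integral. Let one cycle show each $S$ exactly $\ell p_S^\star$ times and show $S^\star$ exactly $\ell$ times. A cycle raises every count by at least $\ell$. Run $\lceil h/\ell\rceil$ cycles and then commit to $S^\star$.

The terms $\Delta_S$ total at most $\mathrm{OPT}\cdot h+C$. The terms $q_S$ during the cycles are bounded by a geometric series. The suffix costs at most $C\lambda^{2L}/\epsilon=C$.

*Part 3.* Since $q_S$ is quadratic,
$$|q_S(z)-q_S(z')|\le C\max(\|z\|_\infty,\|z'\|_\infty)\,\|z-z'\|_\infty.\tag{6}$$
Take any $m'\ge m$ and run the same sequence from $m'$ and $\tilde m'$. By (6), the costs in round $t$ differ by at most $C\lambda^{\underline m+\mu(m)+W_t}$, where $W_t$ counts earlier showings of $S^\star$.

The sum of $\delta^t\lambda^{W_t}$ over showings of $S^\star$ is at most $1/(1-\lambda)$. If the sequence is optimal from either starting state, part 2 bounds the sum over the other rounds by $C(1+h)$, because each of them costs at least $\Delta$. This proves the required bound for $|V(m')-V(\tilde m')|$. Adding one round, again by (6), proves it for $Q$.

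*Part 4.* Suppose $h=h(m)>0$. Then $\mu(m)>\underline m$, so $\tilde m$ has the same minimum count as $m$. Lemma A.2 and parts 1–3, divided by $\lambda^{2\underline m}$, give
$$c\le C(1+h)\big(\lambda^{2h}+\lambda^{\mu(m)-\underline m}\big)\le C(1+h)\big(2\lambda^h+L^{-2}\big).$$
Since $h\le L$ and $L$ is large, this forces $h\le C$.

By part 2, $V\le C$ at all later states. Lemma A.1 then shows that every later exploratory round contains a test whose count is at most $L+C$. All counts are already at least $L-C$, so only boundedly many such rounds remain. ∎

**Proof of Theorem 4.3(a).** Theorem 3.1(a) gives $N\le CL$. So the policy commits to $S^\star$, and showing number $\lceil L\rceil+1$ of $S^\star$ occurs at a time $t_1\le CL$. Lemma A.4(4) applies at this time.

Let $N_S$ count the showings of $S\ne S^\star$ before $t_1$. The total number of showings of $S$ is $N_S+O(1)$, and $\sum_{S\ni j}N_S\ge L-C_1$ for all $j\notin S^\star$, for some constant $C_1$. Since $\epsilon L^2\to0$, Lemma A.4(2) gives
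$$\sum_S\Delta_SN_S\le\delta^{-t_1}V(0)\le\mathrm{OPT}\cdot L+C.$$
The empty set is never shown, by Lemma A.1. Thus $p_S=N_S/(L-C_1)$ is feasible for (3), with cost at most $\mathrm{OPT}+C/L$.

Every feasible point is a convex combination of vertices plus a nonnegative vector. Since the prices are positive and $p^\star$ is the unique optimum, every feasible $p$ costs at least $\mathrm{OPT}+c\|p-p^\star\|_1$. Hence $\|p-p^\star\|_1\le C/L$. ∎

**Proof of Theorem 4.3(b).** Assume $W\ge1$ and let $m$ be the state at the last waiting round. Then $\mu(m)\ge W-1$.

For each $i\in S^\star$, choose $j\notin S^\star$ attaining the inner minimum in the definition of $\omega$. By (a), at most $\omega L+C$ rounds show $j$ without $i$. Every waiting round shows $i$ without $j$. Therefore
$$\mu(m)\ge\underline m+W-\omega L-C.$$

Suppose $W\ge\min\{L,\omega L+2\log_\alpha L\}+C_2+R$, where $C_2$ is a large constant and $R\ge0$. The two bounds on $\mu(m)$ give
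$$\mu(m)\ge\min\{L,\ \underline m+2\log_\alpha L\}+R.$$
By Lemma A.4(4), $\underline m\ge L-C$, and hence $\mu(m)\ge L+R-C$. Lemma A.4(3) now gives $2\beta(m)/\epsilon\le C\lambda^R$. Once $R$ exceeds a constant, Lemma A.2 yields a near-tie at $\tilde m$ with $\zeta=C\lambda^R$.

Only $O(1)$ exploratory rounds remain at $m$. So (a) gives $m_j=L\sum_{S\ni j}p_S^\star+O(1)$ for each $j\notin S^\star$. Since $L$ varies by $O(1)$ on $[\epsilon_0,2\epsilon_0]$, there are only $O(1)$ candidates for $\tilde m$. By Lemma A.3, their near-ties have measure at most $C\lambda^R\epsilon_0$. Take $R=\log_\alpha(1/\eta)+C$ and use $T_d=N+W$. ∎

**Proof of Theorem 4.3(c).** The first claim follows from $T_d\ge N$. Suppose $\omega=1$, attained at $i\in S^\star$. Setting $p_S^\star$ to zero for all $S\ni i$ preserves feasibility, so these weights are already zero. Thus the set $U$ of tests in $S^\star$ that belong to no set in the support of $p^\star$ is nonempty.

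Let $t$ be the last round that shows a support set $S$. Let $m$ be the state then, and let $W_t$ count the earlier showings of $S^\star$. By (a), at most $C$ exploratory rounds follow $t$, and
$$m_i=W_t+O(1)\ \ (i\in U),\qquad m_i\ge W_t+cL\ \ (i\in S^\star\setminus U),\qquad m_i\ge L-C\ \ (i\notin S^\star).$$

Suppose $W_t\le L-R$, where $R$ is a constant chosen below and $L$ is large enough that $cL\ge R$. Put $\nu=\lambda^{W_t}$. Then:

- $\psi(m_i)\le C\nu$ for all $i$;
- $\psi(m_i)\le C\lambda^R\nu$ for all $i\notin U$, and in particular for all $i\in S$;
- $q_S(\psi(m))\ge c\nu^2$, by Lemma A.4(1);
- $\epsilon\le\lambda^{2R}\nu^2$.

Move this showing of $S$ behind the next $\ell\ge1$ rounds. All rounds after $t+\ell$ are unaffected. We bound the change in cost, divided by $\delta^t$.

Replacing the discount weights of the $\ell+1$ affected rounds by one introduces an error of at most $C\ell^2\epsilon$, and the terms $\Delta_{S'}$ then cancel. Each advanced round sees a state changed only on $S$, so by (6) its cost rises by at most $C\lambda^R\nu^2$. At least $\ell-C$ of these rounds show $S^\star$, so the postponed round has $q_S\le C(\lambda^{2\ell}+\lambda^{2R})\nu^2$. The total change is therefore at most
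$$\nu^2\big(C\lambda^{2\ell}+C\ell^2\lambda^R-c\big),$$
with $c$ and $C$ independent of $\ell$ and $R$. Choosing $\ell$ and then $R$ large makes this negative, contradicting optimality. Hence $W\ge W_t>L-R$. ∎

**Proof of Corollary 4.4.** Every support set contains a test whose constraint in (3) is tight, since otherwise its weight could be lowered. Summing the tight constraints gives $\kappa\le n-k$. Any one tight constraint gives $\kappa\ge1$ and $\omega\le1$. Part (a) now follows from Theorem 4.3.

For (b), if some test of $S^\star$ is in no support set, then $\omega=1$. Otherwise each $i\in S^\star$ is in a support set $S$, which contains a tight test $j$. By integrality, $S$ is the only support set containing $j$, so $\omega=0$. In both cases the bounds of Theorem 4.3 match.

For (c), it suffices to show that $\kappa=n-k$ and $\omega=1$. If $k=1$, then $p^\star$ puts weight one on each other singleton. If $k=n-1$, it puts weight one on a single set, which omits a test of $S^\star$.

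Finally, let $\Sigma=I$ and order the tests so that $a_1^2>\dots>a_n^2>0$. Then $S^\star=[k]$, and for $S\ne S^\star$,
$$\Delta_S=\sum_{i\in[k]\setminus S}a_i^2-\sum_{j\in S\setminus[k]}a_j^2\ \ge\sum_{j\in S\setminus[k]}(a_k^2-a_j^2).$$
Equality holds only for the sets $[k-1]\cup\{j\}$ with $j>k$. So every feasible $p$ costs at least $\sum_{j>k}(a_k^2-a_j^2)$, with equality only if it puts weight one on exactly these sets. All of them omit test $k$. The prices are continuous in $\Sigma$ and there are finitely many vertices, so $S^\star$ and $p^\star$ are unchanged near the identity. ∎

### A.6 Power-Law Learning

**Proof of Theorem 5.1.** Here $d(j)=\psi(j)-\psi(j+1)\asymp\psi(j)/(j+1)$ and $M\asymp\epsilon^{-1/(b+1)}$. Condition (2) holds because $\rho e_2\ne0$, so Theorem 3.1 gives $N\asymp M$.

Put $D_j=F_j(v)-\epsilon\Delta$ and $\chi=-2\delta\rho e_1e_2>0$. Equation (4) becomes
$$D(i,j)=D_j-F_i(u)-\chi\,\psi(i)d(j)+\chi\,\psi(j)d(i).\tag{7}$$
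The first and second differences of $\phi$ have magnitudes of order $(j+1)^{-b-1}$ and $(j+1)^{-b-2}$. Since $\epsilon N\to0$, it follows that
$$0\le D_j-D_{j+1}\le C(j+1)^{-b-2}\qquad(j\le N).\tag{8}$$
The last showing of test 2 occurs at state $(W,N-1)$.

*Lower bound.* One further showing of test 2 at a very late time cannot help, so (5) gives $D_N\le0$. By (8), $D_{N-1}\le C\epsilon/M$.

Write $\langle f\rangle=\epsilon\sum_{i\ge W}\delta^{i-W}f(i)$. Deleting the last showing of test 2 cannot help either, so $\langle D(\cdot,N-1)\rangle\ge0$. With $Y=W+\lceil1/\epsilon\rceil$, we have
$$\langle\psi\rangle\ge c\,\psi(Y),\qquad\langle\psi^2\rangle\le C\psi(Y)^2,\qquad\langle d\rangle\le\epsilon\psi(W)\le C\epsilon^{1-b/2}\psi(Y).$$
The middle bound is immediate if $W\ge1/\epsilon$. Otherwise it follows from $\epsilon\sum_t\delta^t(t+1)^{-b}\le C\epsilon^b$, which holds because $b<1$.

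Since $-F_i(u)\le\epsilon u_i^2$, averaging (7) gives
$$c\,\frac{\psi(M)}M\,\psi(Y)\le\frac{C\epsilon}M+C\epsilon\,\psi(Y)^2+C\epsilon^{1-b/2}\psi(M)\psi(Y).$$
The last two terms are negligible against the left side, because $\psi(Y)\le\psi(M)$, $\epsilon M\to0$, and $1-b/2>1/(b+1)$. Hence
$$\psi(Y)\le C\epsilon/\psi(M)\le C\epsilon^{b\sigma/2},$$
so $Y\ge c\epsilon^{-\sigma}$. Since $\sigma>1$, the same bound holds for $W$ with a smaller constant.

*Upper bound.* Suppose $W\ge s=\lceil C_3\eta^{-2/b}\epsilon_0^{-\sigma}\rceil$, where $C_3\ge1$. Then $W/N\to\infty$, and (7) gives
$$|D(i,j)-D_j|\le C\psi(s)d(j)\qquad\text{for }i\in\{W-1,W\}\text{ and }j\le N.$$
Let $(W-1,j)$ be the state at the last waiting round, so $j\le N-1$. Swapping this round with its successor cannot help, and neither can swapping the last exploratory round with its successor. So
$$D(W-1,j)\le0\le D(W,N-1).$$

The first inequality gives
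$$c\,\psi(j)d(j)-C\epsilon\le D_j\le C\psi(s)d(j).$$
Since $\psi(s)=o(\psi(N))$, this forces $\psi(j)d(j)\le C\epsilon$, and hence $j\ge cM$. By (8), $D_{N-1}\le D_j$. Together with the second inequality, this yields
$$|D_{N-1}|\le C\psi(s)\psi(M)/M.$$

For each of the $O(M)$ possible values of $N$, the quantity $D_{N-1}$ is affine in $\epsilon$ with slope at most $-\Delta$. So the exceptional values of $\epsilon\in[\epsilon_0,2\epsilon_0]$ have measure at most
$$C\psi(s)\psi(M)\le C\,C_3^{-b/2}\eta\,\epsilon_0.$$
For large $C_3$ this is at most $\eta\epsilon_0$. For all other $\epsilon$ in the window, $T_d\le N+s$. ∎
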